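# Necessary and Sufficient LMI Conditions of Near-Linear Size for the Finite-Region Stability of 2D-Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Cosentino, Merola, Romano and Amato gave a sufficient condition for the finite-region stability (FRS) of linear time-varying discrete-time Roesser systems. On an $N\times N$ region, and for fixed state dimension, it consists of linear matrix inequalities (LMIs) with $O(N^2)$ unknowns. We replace it with LMIs that are necessary and sufficient and have $O(N^2\log N)$ unknowns. The conservatism so removed can be exponential in $N$, even for a time-invariant system.

We then prove that the new size is optimal, up to a constant, among semialgebraic tests whose constraints form a tree of degree at most three and read the dynamics of at most one grid point each. Semialgebraic tests that couple only neighbouring points, such as the earlier one, need at least a constant times $N^3$ unknowns just to have bounded conservatism.

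Finally, we give necessary and sufficient LMIs, again with $O(N^2\log N)$ unknowns, for finite-region stabilization by linear causal state feedback with memory. For memoryless linear feedback the problem is shown to be NP-hard.

## I. Introduction

Finite-time stability requires that every trajectory starting in a prescribed set remain within prescribed bounds over a finite horizon. For linear time-varying (LTV) 1D-systems and ellipsoidal sets, it is characterized exactly by differential or difference linear matrix inequalities (LMIs) [2].

For 2D-systems in Roesser form [3], the corresponding property is called finite-region stability (FRS). Sufficient LMI conditions for time-invariant systems appear in [4], [5]. Liang et al. [1] treated LTV systems with variable weights by means of a block-diagonal Lyapunov matrix that changes from point to point, and applied the result to iterative learning control (ILC) and to state feedback. To our knowledge, their Theorem 1 is the strongest published Lyapunov-type condition for this problem. It is only sufficient. The known exact LMI tests for 2D-systems, such as [6], concern the asymptotic stability of time-invariant models.

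Exactness alone is easy to obtain. One stacks the states on each antidiagonal and propagates the Gramian of the resulting 1D-system. On an $N\times N$ region with state dimension $n$, however, this takes order $n^2N^3$ unknowns, against order $n^2N^2$ in [1]. The question is whether the conservatism can be removed without paying this factor $N$.

The first contribution of this paper shows that a factor $\log N$ is enough. Theorem 1 gives necessary and sufficient LMIs for FRS in which both the number of unknowns and the total number of matrix entries are $O(n^2N^2\log N)$. As in [1], each LMI involves the system matrix at no more than one point.

The second contribution is a matching lower bound for square regions and fixed state dimension (Theorem 2). Among tests arranged on a tree of degree at most three, with at most one grid point per node, the logarithm cannot be removed. Among tests that pass from one antidiagonal to the next, the factor $N$ cannot be removed. Both bounds hold for arbitrary semialgebraic constraints, and even if any finite conservatism factor is tolerated.

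The third contribution concerns design. Theorem 3 characterizes finite-region stabilizability by linear quarter-plane causal feedback through LMIs with $O(N^2\log N)$ unknowns, for fixed dimensions. A direct parametrization of the closed-loop responses, as in system level synthesis [7], has order $N^3$ unknowns. Theorem 4 shows that the memoryless design problem posed in [1] is NP-hard.

Several known ideas are used. The subdivision of the region is George's nested dissection [8]. Passing quadratic forms in both directions along a tree is familiar from sparse inversion and junction tree inference [9], [10]. Tree decompositions of sparse LMIs are developed in [11], [12], and converse results on supply rates for acyclic networks in [13]. The lower bound adapts the cut-and-paste method of communication complexity and local certification [14]–[16]. A related information-based view of conservatism is taken in [17].

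Section II contains the preliminaries. Section III gives the exact condition, the comparison with [1], the lower bounds and a consequence for ILC. Section IV deals with stabilization, and Section V concludes.

**Notation.** Inequalities between symmetric matrices are meant in the definite or semidefinite sense. The symbol $|\cdot|$ denotes the Euclidean norm or the cardinality, and $\|\cdot\|$ the spectral norm. Empty matrices are allowed, and a quadratic form in no variables is zero. Logarithms are to base 2 unless indicated.

## II. Preliminary Definitions and Results

### A. Finite-Region Stability of 2D-Systems

Let $\mathcal N=\{0,\dots,N_1\}\times\{0,\dots,N_2\}$, and call its elements $v=(h,k)$ *sites*. Consider the Roesser system

$$
x^+(v):=\begin{pmatrix}x_1(h+1,k)\\ x_2(h,k+1)\end{pmatrix}=A(v)x(v),\qquad x(v)=\begin{pmatrix}x_1(v)\\x_2(v)\end{pmatrix},\tag{1}
$$

where $x_i\in\mathbb R^{n_i}$ and $n=n_1+n_2$. The initial conditions are the vectors $x_1(0,k)$ and $x_2(h,0)$.

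Let $R_1(k)$, $R_2(h)$ and $\Gamma(v)$ be positive definite weights. With $\delta$ the Kronecker symbol, set

$$
\hat R(h,k)=\operatorname{diag}\big(\delta_{h0}R_1(k),\ \delta_{k0}R_2(h)\big),\qquad E(X)=\sum_{v\in X}x^T(v)\hat R(v)x(v)
$$

for $X\subseteq\mathcal N$. Thus $E(\mathcal N)$ is the weighted energy of all the initial conditions.

**Definition 1** ([1]). System (1) is *finite-region stable* with respect to $(\mathcal N,R,\Gamma)$ if every trajectory with $E(\mathcal N)\le1$ satisfies $x^T(v)\Gamma(v)x(v)<1$ for all $v\in\mathcal N$.

In [1] it is also assumed that $\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2)$, $\Gamma_1(0,k)<R_1(k)$ and $\Gamma_2(h,0)<R_2(h)$. Theorems 1 and 3 do not need these assumptions. The weights used in our negative results satisfy them.

Define the *gain* $\gamma$ as the maximum of $(x^T(v)\Gamma(v)x(v))^{1/2}$ over all sites and all trajectories with $E(\mathcal N)\le1$. The maximum is attained, so FRS is equivalent to $\gamma<1$.

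### B. Links and the Dissection Tree

For $h\ge1$, we regard $x_1(h,k)$ as the value on a *link* from $(h-1,k)$ to $(h,k)$. For $k\ge1$, $x_2(h,k)$ is the value on a link from $(h,k-1)$ to $(h,k)$. Only links with both ends in $\mathcal N$ are considered.

A *configuration* is any family $(x(v))_{v\in\mathcal N}$, not necessarily satisfying (1). Equivalently, it is an arbitrary choice of link values and initial conditions.

For $X\subseteq\mathcal N$, let $\partial X$ be the set of links with exactly one end in $X$, and let $z_X$ stack their values in a fixed order. We identify $v$ with $\{v\}$. Let $H(v)$ consist of those block rows of $\binom{I}{A(v)}$ that correspond to links in $\partial v$: rows of $I$ for incoming links, and rows of $A(v)$ for outgoing links. A configuration is a trajectory if and only if

$$
z_v=H(v)x(v)\quad\text{for all }v\in\mathcal N.\tag{2}
$$

The *dissection tree* $\mathcal T$ is a binary tree of rectangles with root $\mathcal N$. Let a rectangle $\Omega$ have side lengths $a_\Omega\le b_\Omega$, counted in sites. If $b_\Omega\ge2$, its children are obtained by cutting a longest side into parts of lengths $\lfloor b_\Omega/2\rfloor$ and $\lceil b_\Omega/2\rceil$. The leaves are the sites.

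If $\Omega$ has children $\Lambda,\Lambda'$, let $y_\Omega$ stack the values on $J_\Omega:=\partial\Lambda\cup\partial\Lambda'$. This set consists of $\partial\Omega$ and the $a_\Omega$ links between the two children. Define selection matrices by

$$
z_\Omega=T_\Omega y_\Omega,\qquad z_\Lambda=\Pi_\Lambda y_\Omega,\qquad z_{\Lambda'}=\Pi_{\Lambda'}y_\Omega .
$$

**Lemma 1.** Let $\ell=\min(N_1,N_2)+1$. Then $|\partial\Omega|\le8a_\Omega$ for all $\Omega\in\mathcal T$, and $|J_\Omega|\le9a_\Omega$ if $\Omega$ is not a leaf. Moreover,

$$
\sum_{\Omega\in\mathcal T}a_\Omega^2\le4|\mathcal N|\log(2\ell),\qquad \sum_{\Omega\in\mathcal T}|\Omega|\le2|\mathcal N|\log(2|\mathcal N|).
$$

If $N_1=N_2$, then $b_\Omega\le3a_\Omega$ for all $\Omega\in\mathcal T$.

*Proof.* Cutting a side of length $b\ge2$ gives parts of length between $b/3$ and $2b/3$. Call $\Omega$ balanced if $b_\Omega\le3a_\Omega$. The children of a balanced rectangle are balanced, which proves the last claim. A balanced rectangle has $|\partial\Omega|\le2(a_\Omega+b_\Omega)\le8a_\Omega$.

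If $\Omega$ is unbalanced, so are all its ancestors. After a cut of an unbalanced rectangle, the side that was cut is still the longer one. Hence the short side of $\Omega$ has never been cut and spans $\mathcal N$, so $|\partial\Omega|\le2a_\Omega$. The bound on $|J_\Omega|$ follows in both cases.

The $j$-th ancestor of a site has at least $(3/2)^j$ sites. Each site therefore lies in at most $1+\log_{3/2}|\mathcal N|$ rectangles, which gives the second sum. Since $a_\Omega^2\le\min(|\Omega|,\ell^2)$,

$$
\sum_\Omega a_\Omega^2=\sum_v\sum_{\Omega\ni v}\frac{a_\Omega^2}{|\Omega|}\le|\mathcal N|\sum_{j\ge0}\min\big(1,\ell^2(2/3)^j\big)\le|\mathcal N|\,(4+\log_{3/2}\ell^2),
$$

and this is at most $4|\mathcal N|\log(2\ell)$. ∎

## III. A Necessary and Sufficient Condition for the FRS of 2D-Systems

We attach to each rectangle two quadratic forms in its boundary values. The form $S_\Omega$ bounds from below the initial energy supplied inside $\Omega$. The form $P_\Omega$ bounds from below the initial energy supplied outside $\Omega$.

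**Theorem 1.** System (1) is finite-region stable with respect to $(\mathcal N,R,\Gamma)$ if and only if there exist symmetric matrices $S_\Omega,P_\Omega$ of order $\dim z_\Omega$, $\Omega\in\mathcal T$, such that, for every site $v$,

$$
H^T(v)S_vH(v)\le\hat R(v),\tag{3a}
$$

$$
H^T(v)P_vH(v)+\hat R(v)>\Gamma(v),\tag{3b}
$$

and, for every non-leaf $\Omega$ and both orderings $(\Lambda,\Lambda')$ of its children,

$$
T_\Omega^TS_\Omega T_\Omega\le\Pi_\Lambda^TS_\Lambda\Pi_\Lambda+\Pi_{\Lambda'}^TS_{\Lambda'}\Pi_{\Lambda'},\tag{3c}
$$

$$
\Pi_\Lambda^TP_\Lambda\Pi_\Lambda\le T_\Omega^TP_\Omega T_\Omega+\Pi_{\Lambda'}^TS_{\Lambda'}\Pi_{\Lambda'}.\tag{3d}
$$

Here $S_{\mathcal N}$ and $P_{\mathcal N}$ are empty. There are fewer than $5|\mathcal N|$ distinct LMIs. The number of scalar unknowns and the sum of the squared orders of the LMIs are both $O(n^2|\mathcal N|\log(2\ell))$, with an absolute constant.

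*Proof.* **Sufficiency.** Fix a trajectory with $E(\mathcal N)\le1$. We claim that, for all $\Omega\in\mathcal T$,

$$
z_\Omega^TS_\Omega z_\Omega\le E(\Omega),\qquad z_\Omega^TP_\Omega z_\Omega\le E(\mathcal N\setminus\Omega).\tag{4}
$$

The first inequality holds at the leaves by (2) and (3a), and passes from children to parent by (3c). The second reads $0\le0$ at the root. It passes from parent to child because (3d) gives

$$
z_\Lambda^TP_\Lambda z_\Lambda\le E(\mathcal N\setminus\Omega)+E(\Lambda')=E(\mathcal N\setminus\Lambda).
$$

If $x(v)\ne0$, then (2), (3b) and (4) yield

$$
x^T(v)\Gamma(v)x(v)<z_v^TP_vz_v+E(\{v\})\le E(\mathcal N)\le1 .
$$

If $x(v)=0$, the required bound is trivial.

**Necessity.** We use Finsler's lemma: if $q_1$ is a positive semidefinite quadratic form, and a quadratic form $q_0$ is positive at every nonzero vector where $q_1$ vanishes, then $q_0+\tau q_1$ is positive definite for all large $\tau$.

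On the space of configurations define

$$
F_X=E(X)+\tau\sum_{v\in X}|z_v-H(v)x(v)|^2,\qquad X\subseteq\mathcal N.
$$

A nonzero trajectory has $E(\mathcal N)>0$. By FRS and homogeneity, it satisfies $E(\mathcal N)>x^T(v)\Gamma(v)x(v)$ at every site. Apply Finsler's lemma once for each site, using (2). We obtain a single $\tau>0$ such that

$$
F_{\mathcal N}>x^T(v)\Gamma(v)x(v)\quad\text{for every site }v\text{ and every nonzero configuration.}\tag{5}
$$

The *internal variables* of $X$ are the initial conditions at its sites and the values on links with both ends in $X$. The form $F_X$ depends only on these variables and on $z_X$. Let $g_X(z_X)$ be its minimum over the internal variables. Since $F_X$ is positive semidefinite, the minimum is attained and $g_X$ is a quadratic form.

If $X$ and $Y$ are disjoint, every configuration satisfies

$$
g_{X\cup Y}(z_{X\cup Y})\le g_X(z_X)+g_Y(z_Y).\tag{6}
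$$

To see this, replace the internal variables of $X$, and those of $Y$, by minimizers. The two sets of variables are disjoint, and the replacement leaves $z_X$, $z_Y$ and $z_{X\cup Y}$ unchanged. After it, $F_{X\cup Y}=F_X+F_Y$ equals the right side of (6).

Since $\partial(\mathcal N\setminus\Omega)=\partial\Omega$, we may define $S_\Omega$ as the matrix of $g_\Omega$, and $P_\Omega$ as the matrix of $g_{\mathcal N\setminus\Omega}$. The vector $y_\Omega$ of a configuration is arbitrary. Hence (6) with $(X,Y)=(\Lambda,\Lambda')$ is (3c), and (6) with $(X,Y)=(\mathcal N\setminus\Omega,\Lambda')$ is (3d).

Now fix $v$ and $\xi\in\mathbb R^n\setminus\{0\}$. Choose a configuration with $x(v)=\xi$ and $z_v=H(v)\xi$. Then

$$
g_v(H(v)\xi)\le F_{\{v\}}=\xi^T\hat R(v)\xi,
$$

which is (3a). Next replace the internal variables of $\mathcal N\setminus\{v\}$ by minimizers. This changes neither $x(v)$ nor $z_v$, and gives a nonzero configuration with

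$$
F_{\mathcal N}=\xi^T\big(\hat R(v)+H^T(v)P_vH(v)\big)\xi .
$$

By (5), this exceeds $\xi^T\Gamma(v)\xi$, which is (3b).

**Size.** Each site contributes two LMIs of order $n$. Each of the $|\mathcal N|-1$ non-leaves contributes three LMIs of order at most $9na_\Omega$. The matrices $S_\Omega,P_\Omega$ have order at most $8na_\Omega$. Lemma 1 gives the stated bounds. ∎

**Remark 1.** Conditions (3) are jointly affine in $S,P,R$ and $\Gamma$. They therefore describe the whole set of weights for which a given system is finite-region stable, and the weights can be optimized without loss.

**Remark 2.** Our bounds concern the size of the conditions, not the running time of a solver. On a square region, the few LMIs near the root have order proportional to $nN$.

### A. Comparison with the Previous Literature

Let $P=\operatorname{diag}(P_1,P_2)$ and $P^+(h,k)=\operatorname{diag}(P_1(h+1,k),P_2(h,k+1))$. Theorem 1 of [1] states that (1) is finite-region stable if

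$$
A^TP^+A-P<0,\quad P>\Gamma\ \text{ on }\mathcal N,\qquad P_1(0,k)\le R_1(k),\quad P_2(h,0)\le R_2(h),\tag{7}
$$

with $P_1(N_1+1,k)\ge0$ for $k<N_2$ and $P_2(h,N_2+1)\ge0$ for $h<N_1$. Whenever these conditions are feasible, so is (3). The converse fails by an exponential factor.

**Example 1.** Let $N_1=N_2=N\ge1$, $R_1=R_2=I$, and $\Gamma=gI$ with $0<g<1$. Write $x_1=(a,c)^T$, $x_2=(b,d)^T$ and $s=c-d$. Consider the time-invariant system

$$
a(h+1,k)=b(h,k+1)=s(h,k),\qquad c(h+1,k)=b(h,k),\qquad d(h,k+1)=a(h,k).
$$

Here $c(h+1,k+1)=d(h+1,k+1)=s(h,k)$, so $s$ vanishes when $h,k\ge1$. On the two axes, $s$ is a difference of two distinct scalar initial data. Every state entry is an initial datum or a value of $s$. Thus $|x(v)|^2\le8E(\mathcal N)$, and (3) is feasible for every $N$ whenever $g<1/8$.

Since $P^+$ is block diagonal, the conditions of [1] do not change if $A$ is replaced by $\operatorname{diag}((-1)^kI,I)A$. For this modified system,

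$$
d(h+1,k+1)=-c(h+1,k+1)=(-1)^ks(h,k).
$$

Take $c(0,0)=1$ and all other initial data zero. Then $|s(j,j)|=2^j$, and $|x(N,N)|^2\ge 4^N/2$.

Consequently, the conditions of [1] can be feasible only if $g<2\cdot4^{-N}$. For $g=1/9$ they fail for every $N\ge3$, whereas (3) is always feasible.

### B. Optimality of the Size

One might try to repair (7) with slack matrices or higher-degree Lyapunov functions, or to remove the logarithm from Theorem 1 by a better tree. The following definition covers such attempts. Fix $N_1=N_2=N\ge3$ and $n_1,n_2\ge1$. A *semialgebraic* constraint is a finite Boolean combination of polynomial inequalities.

**Definition 2.** A *test* consists of:

- a finite graph $G$, and an assignment of each site to a node of $G$;
- a vector of real unknowns on each edge;
- a semialgebraic constraint at each node, involving only the unknowns on the incident edges, the matrices $A(v)$ of the sites assigned to that node, and the weights $R,\Gamma$.

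The test *accepts* $(A,R,\Gamma)$ if its constraints are jointly feasible. Its *size* is the total number of scalar unknowns on the edges. It has *bounded conservatism* if it accepts only systems with $\gamma<1$, and there is a finite $c\ge1$ such that it accepts every system with $\gamma<1/c$. The constant $c$ may depend on $N,n_1,n_2$.

Unknowns used at only one node can be eliminated by the Tarski–Seidenberg theorem and are not counted. An unknown needed at more than two nodes is represented by copies.

The condition of [1] is a test on the grid graph, with the matrices $P_i$ on the links. Theorem 1 is a test on $\mathcal T$ with $c=1$, where $(S_\Omega,P_\Omega)$ lies on the edge from $\Omega$ to its parent.

**Theorem 2.** Let $\nu=\min(n_1,n_2)$ and $m=2\lfloor N/3\rfloor$, and consider a test with bounded conservatism.

1. If distinct sites are assigned to distinct nodes, its size is at least $\nu^2m^2/16$.
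2. If, in addition, $G$ is a tree of degree at most three, its size is at least $\frac1{16}\nu^2m^2\log(m^2/6)$.
3. Suppose instead that the nodes have integer levels, that the node of site $(h,k)$ has level $h+k$, and that levels of adjacent nodes differ by at most one. Then its size is at least $\nu^2m(m^2-1)/24$.

Put $q=m/2$. The *core* is the set of $m^2$ sites with $0\le h<2q$ and $q\le k<3q$. A set $U$ of nodes *separates* two sites if exactly one of them is assigned to a node in $U$. The theorem rests on the following estimate, which holds for cuts of any shape.

**Lemma 2.** In a test with bounded conservatism, suppose that $U$ separates $\sigma$ unordered pairs of core sites. Then the number $D$ of scalar unknowns on the edges leaving $U$ satisfies

$$
D\ge\frac{\nu^2\sigma}{4m^2}.
$$

*Proof.* We use three standard facts; see [18] for the first two and [19] for the third.

- A semialgebraic family of nonempty sets admits a semialgebraic selection.
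- A semialgebraic map on an open set is continuous outside the zero set of some nonzero polynomial.
- A continuous map from a sphere in $\mathbb R^p$ to $\mathbb R^D$, with $D<p$, takes equal values at two antipodal points (Borsuk–Ulam).

*Step 1: pairing rows and columns.* Split the core rows into $q$ pairs, and the core columns into $q$ pairs. The product of a row pair and a column pair is a *cell* of four sites. Call a cell *mixed* if it contains a separated pair.

Choose the two pairings uniformly and independently. Two distinct core sites then share a cell with probability at least $(m-1)^{-2}$. A cell contains at most four separated pairs. Hence some choice of pairings gives

$$
\mu\ge\sigma/(4m^2)
$$

mixed cells. Fix this choice, and number the row pairs and the column pairs from $0$ to $q-1$. It suffices to prove $D\ge p:=\mu\nu^2$, and we may assume $p>0$.

*Step 2: a system that computes sums over cells.* We use only $\nu$ components of each of $x_1$ and $x_2$; the remaining rows and columns of $A$ are zero. Let

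$$
A(v)=\begin{pmatrix}\alpha(v)I&M(v)\\ \varepsilon(v)I&\beta(v)I\end{pmatrix},
$$

where:

- $\alpha(h,k)=0$ if $h=0$ and $k\ge q$, and $\alpha=1$ otherwise;
- $\beta(h,k)=0$ if $k=0$, and $\beta=1$ otherwise;
- $\varepsilon=1$ at the sites $(h,j)$ with $h$ in row pair $j$, and at the sites $(2q+i,k)$ with $k$ in column pair $i$, and $\varepsilon=0$ elsewhere;
- $M(v)=0$ outside the core.

Column $j<q$ carries $x_1(0,j)$ unchanged and copies it onto the two rows of pair $j$. These rows carry it through the core. Each core column adds up the terms $M(v)x_2(v)$, and row $2q+i$ adds the results of the two columns of pair $i$. The zeros of $\alpha$ and $\beta$ discard all other initial conditions. Thus every trajectory satisfies

$$
x_2(2q+i,3q)=\sum_{j=0}^{q-1}\bar M_{ji}\,x_1(0,j),\qquad 0\le i<q,\tag{8}
$$

where $\bar M_{ji}$ is the sum of $M$ over the cell formed by row pair $j$ and column pair $i$.

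Let $X=(X_1,\dots,X_\mu)$ and $Y=(Y_1,\dots,Y_\mu)$ be lists of $\nu\times\nu$ matrices, regarded as points of $\mathbb R^p$. In the $r$-th mixed cell, put $M=X_r$ at one fixed site assigned to $U$, and $M=-Y_r$ at one fixed site not assigned to $U$. Put $M=0$ at all other sites, and call the resulting system $A[X,Y]$. The constraints in $U$ do not involve $Y$, and those outside $U$ do not involve $X$.

Take $R_1=\rho I$ and $R_2=\rho I$. Take $\Gamma=I$, except that $\Gamma_2=t^2I$ at the sites $(2q+i,3q)$, where $t>1$.

For $A[X,X]$, the right side of (8) vanishes. Its gain is therefore independent of $t$, and is at most a constant times $\rho^{-1/2}$ on the ball $|X|\le1$. Fix $\rho>1$ so large that this bound is below $1/c$. Then the test accepts $A[X,X]$ for all $|X|<1$ and all $t>1$.

On the other hand, if the test accepts $A[X,Y]$, this system is finite-region stable. Applying (8) with only one $x_1(0,j)$ nonzero gives

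$$
\max_r\|X_r-Y_r\|<\sqrt\rho/t .\tag{9}
$$

*Step 3: joining two solutions.* Select a solution of the test for $A[X,X]$ semialgebraically in $(X,t)$. Let $\varphi(X,t)\in\mathbb R^D$ be its part on the edges leaving $U$.

Suppose that $\varphi(X,t)=\varphi(Y,t)$. Use the solution for $X$ on the edges meeting $U$, and the solution for $Y$ on all other edges. This satisfies every constraint for $A[X,Y]$, so (9) holds.

The map $\varphi$ is continuous outside the zero set of a nonzero polynomial $\pi(X,t)$. Let $\pi_0(X)$ be its leading coefficient in $t$. Choose a closed ball of radius $r_0>0$ inside $\{|X|<1\}$ on which $\pi_0$ has no zero. By compactness, for all large $t$ the polynomial $\pi(\cdot,t)$ has no zero on this ball, so $\varphi(\cdot,t)$ is continuous there.

If $D<p$, the Borsuk–Ulam theorem gives, for every large $t$, points $X,Y$ with $|X-Y|=2r_0$ and $\varphi(X,t)=\varphi(Y,t)$. Since $r_0$ does not depend on $t$, this contradicts (9). ∎

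*Proof of Theorem 2.* For part 1, let $U$ consist of the nodes of half of the core sites. Then $\sigma=m^4/4$, and Lemma 2 applies.

For part 2, apply Lemma 2 to the cut defined by each edge of the tree, and add the results. The size is at least $\nu^2/(4m^2)$ times the sum of the tree distances over all unordered pairs of core sites.

The claim is trivial for $m=2$. For $m\ge4$, let $r=\lfloor\log(m^2/6)\rfloor$. At most $3\cdot2^r\le m^2/2$ nodes lie within distance $r$ of a given node. Hence at least $m^4/4$ unordered pairs of core sites are at distance at least $r+1>\log(m^2/6)$. This proves part 2.

For part 3, let $U_j$ be the set of nodes of level at most $j$. No edge leaves two different sets $U_j$. The sites $(h,k)$ and $(h',k')$ are separated by exactly $|h-h'+k-k'|$ of these sets. Exchanging $k$ with $k'$ and using $|a+b|+|a-b|\ge2|a|$, we find that the sum of these numbers over unordered core pairs is at least

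$$
\frac{m^2}{2}\sum_{h,h'=0}^{m-1}|h-h'|=\frac{m^3(m^2-1)}6 .
$$

Multiplication by $\nu^2/(4m^2)$ gives the bound. ∎

**Remark 3.** Suppose that $n_1$ and $n_2$ are within a constant factor of each other. Then Theorem 1 attains the bound of part 2 up to a constant, and the bound of part 1 up to a logarithm. The antidiagonal Gramian recursion attains the bound of part 3. For fixed $n$ and large $N$, part 3 shows that no test on the grid graph with $o(N)$ unknowns per link has bounded conservatism.

### C. ILC Analysis via LMIs

An ILC law with given gains can be written in the form (1), with $h$ the shifted time and $k$ the iteration index [20], [1]. Then $x_2$ is the tracking error, $x_1$ is the state increment between iterations, and $x_1(0,\cdot)=0$. Theorem 1 decides exactly whether prescribed error bounds hold for a whole ellipsoid of initial errors.

**Corollary 1.** Let $R_2(h)>0$ and $\Gamma_2(v)>0$ be given. The following statements are equivalent.

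1. Every trajectory with $x_1(0,\cdot)=0$ and $\sum_hx_2^T(h,0)R_2(h)x_2(h,0)\le1$ satisfies $x_2^T(v)\Gamma_2(v)x_2(v)<1$ on $\mathcal N$.
2. Conditions (3) are feasible with $R_1=\epsilon_1I$ and $\Gamma=\operatorname{diag}(\epsilon_2I,\Gamma_2)$, where $\epsilon_1>\epsilon_2>0$ are additional unknowns.

*Proof.* Statement 2 implies statement 1 by Theorem 1. For the converse, normalize the initial conditions by their weights. The gain is then a maximum of finitely many matrix norms, and extends continuously to the point $(\epsilon_1^{-1/2},\epsilon_2^{1/2})=(0,0)$. Statement 1 says that its value there is below one. Hence $\gamma<1$ for large $\epsilon_1$ and small $\epsilon_2$, and Theorem 1 applies. ∎

## IV. Finite-Region Stabilization

Consider the controlled system

$$
x^+(v)=A(v)x(v)+B(v)u(v),\qquad u(v)\in\mathbb R^{n_u}.\tag{10}
$$

**Problem 1.** Find a linear quarter-plane causal law

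$$
u(h,k)=\sum_{i\le h,\ j\le k}K(h,k;i,j)\,x(i,j)\tag{11}
$$

such that every closed-loop trajectory with $E(\mathcal N)\le1$ satisfies $x^T(v)\Gamma(v)x(v)<1$ on $\mathcal N$.

Define the *sources*

$$
w_{1,k}=R_1^{1/2}(k)x_1(0,k),\qquad w_{2,h}=R_2^{1/2}(h)x_2(h,0),
$$

and stack them in $w$, so that $|w|^2=E(\mathcal N)$.

For $\Omega=\{h_0,\dots,h_1\}\times\{k_0,\dots,k_1\}$, call $w_{1,k}$ *past*, *current* or *future* according as $k<k_0$, $k_0\le k\le k_1$ or $k>k_1$. Classify $w_{2,h}$ in the same way using $h_0,h_1$. A source that is past, or future, for a rectangle remains so for its children. At the root all sources are current. At a site $(h,k)$, the current sources are $(w_{1,k},w_{2,h})$.

We shall keep the response to the current sources explicitly, and represent all past sources by a single Gramian bound. This is enough to enforce causality.

For a site $v$, put $y_v=\binom{x(v)}{u(v)}$. Let $T_v$ consist of the block rows of

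$$
\begin{pmatrix}I&0\\A(v)&B(v)\end{pmatrix}
$$

that correspond to $\partial v$. Let $C,C_1,C_2$ select $x,x_1,x_2$ from $y_v$.

For each $\Omega\in\mathcal T$, the unknowns are a symmetric matrix $W_\Omega$ of order $\dim y_\Omega$, and a matrix $L_\Omega$ with rows indexed by $y_\Omega$ and columns indexed by the current sources of $\Omega$. For a child $\Lambda$ of $\Omega$, let $L^{\rm p}_{\Omega\Lambda}$, $L^{\rm c}_{\Omega\Lambda}$ and $L^{\rm f}_{\Omega\Lambda}$ consist of the columns of $L_\Omega$ that are past, current and future for $\Lambda$.

**Theorem 3.** Problem 1 is solvable if and only if there exist $W_\Omega\ge0$ and $L_\Omega$, $\Omega\in\mathcal T$, such that, for every $\Omega$ and every child $\Lambda$ of $\Omega$,

$$
\Pi_\Lambda L^{\rm f}_{\Omega\Lambda}=0,\qquad \Pi_\Lambda L^{\rm c}_{\Omega\Lambda}=T_\Lambda L_\Lambda,\tag{12a}
$$

$$
\begin{pmatrix}T_\Lambda W_\Lambda T_\Lambda^T-\Pi_\Lambda W_\Omega\Pi_\Lambda^T&\Pi_\Lambda L^{\rm p}_{\Omega\Lambda}\\ (\Pi_\Lambda L^{\rm p}_{\Omega\Lambda})^T&I\end{pmatrix}\ge0,\tag{12b}
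$$

and, for every site $v=(h,k)$,

$$
\begin{pmatrix}\Gamma^{-1}(v)-CW_vC^T&CL_v\\ (CL_v)^T&I\end{pmatrix}>0,\tag{12c}
$$

$$
\begin{aligned}
C_1L_v&=\begin{pmatrix}R_1^{-1/2}(k)&0\end{pmatrix},&\quad C_1W_vC_1^T&=0&&\text{if }h=0,\\
C_2L_v&=\begin{pmatrix}0&R_2^{-1/2}(h)\end{pmatrix},&\quad C_2W_vC_2^T&=0&&\text{if }k=0.
\end{aligned}\tag{12d}
$$

The number of scalar unknowns is $O((n+n_u)^2|\mathcal N|\log(2|\mathcal N|))$. If $N_1=N_2$, the sum of the squared orders of the LMIs obeys the same bound. A stabilizing law is given by (14)–(15) below.

*Proof.* **Necessity.** Under a law (11) that solves the problem, $y_\Omega=Z_\Omega w$ for some matrices $Z_\Omega$, and

$$
\Pi_\Lambda Z_\Omega=T_\Lambda Z_\Lambda\tag{13}
$$

for every child $\Lambda$ of $\Omega$.

By induction on $h+k$, the vectors $x(v)$, $u(v)$ and $x^+(v)$ do not depend on sources that are future for $v$. Every entry of $y_\Omega$ is an entry of one of these vectors for some $v\in\Omega$. Hence the future columns of $Z_\Omega$ vanish.

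Let $L_\Omega$ and $O_\Omega$ consist of the current and the past columns of $Z_\Omega$, and put $W_\Omega=O_\Omega O_\Omega^T$. The columns of (13) that are future or current for $\Lambda$ give (12a). The past columns give, up to their order,

$$
\Pi_\Lambda\begin{pmatrix}O_\Omega&L^{\rm p}_{\Omega\Lambda}\end{pmatrix}=T_\Lambda O_\Lambda .
$$

Multiplying each side by its transpose and taking a Schur complement gives (12b).

The closed-loop bound says that $\|\Gamma^{1/2}(v)CZ_v\|<1$. Equivalently, $C(W_v+L_vL_v^T)C^T<\Gamma^{-1}(v)$, which is (12c). The definition of the sources gives (12d).

**Sufficiency.** We use Douglas' lemma [21]: if $YY^T\le MM^T$, then $U=M^\dagger Y$ satisfies $MU=Y$ and $\|U\|\le1$, where $M^\dagger$ is the pseudoinverse.

Starting from the root, we construct matrices $Z_\Omega$ that satisfy (13). Each has zero future columns, current columns $L_\Omega$, and past columns $O_\Omega$ with $O_\Omega O_\Omega^T\le W_\Omega$.

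At the root, take $Z_{\mathcal N}=L_{\mathcal N}$. Given $Z_\Omega$ and a child $\Lambda$, let

$$
Y=\Pi_\Lambda\begin{pmatrix}O_\Omega&L^{\rm p}_{\Omega\Lambda}\end{pmatrix}.
$$

Its columns are indexed by exactly the past sources of $\Lambda$. By (12b) and $O_\Omega O_\Omega^T\le W_\Omega$, we have $YY^T\le T_\Lambda W_\Lambda T_\Lambda^T$. Therefore

$$
O_\Lambda=W_\Lambda^{1/2}\big(T_\Lambda W_\Lambda^{1/2}\big)^\dagger Y\tag{14}
$$

satisfies $T_\Lambda O_\Lambda=Y$ and $O_\Lambda O_\Lambda^T\le W_\Lambda$. Together with (12a), this gives (13) and completes the construction.

For any $w$, define

$$
x(v)=CZ_vw,\qquad u(v)=\begin{pmatrix}0&I\end{pmatrix}Z_vw .\tag{15}
$$

Consider a link from $v$ to $v'$, and let $\Omega$ be the smallest rectangle of $\mathcal T$ containing both ends. The link belongs to $J_\Omega$. It also belongs to the boundary of every proper descendant of $\Omega$ that contains $v$ or $v'$.

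Applying (13) along the two branches shows that the rows of this link in $T_vZ_v$ and in $T_{v'}Z_{v'}$ both equal its rows in $Z_\Omega$. Their equality is precisely equation (10) on that link. Hence (15) is a trajectory of (10).

By (12d) and $O_vO_v^T\le W_v$, the sources of this trajectory are $w$. The input $u(h,k)$ involves only $x_1(0,j)$ with $j\le k$ and $x_2(i,0)$ with $i\le h$, so it has the form (11). Finally, (12c) gives

$$
CZ_vZ_v^TC^T\le C(W_v+L_vL_v^T)C^T<\Gamma^{-1}(v),
$$

which is the required bound.

**Size.** Each leaf contributes $O((n+n_u)^2)$ unknowns. For a non-leaf, $W_\Omega$ has order at most $9na_\Omega$, and $L_\Omega$ has at most $9n^2a_\Omega(a_\Omega+b_\Omega)\le18n^2|\Omega|$ entries. If $N_1=N_2$, then $b_\Omega\le3a_\Omega$, so (12b) has order at most $12na_\Omega$. Lemma 1 gives both bounds. ∎

Problem 2 of [1] asks for a memoryless law $u(v)=K(v)x(v)$, and Theorem 3 of [1] gives a sufficient condition for its existence. The next result shows that, unless P = NP, no condition decidable in polynomial time is exact for that class. Hardness results for other static feedback problems can be found in [22].

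**Theorem 4.** Fix an integer $c\ge1$. Consider systems (10) with $n_1=n_2=n_u=1$, entries in $\{0,\pm1\}$ and diagonal integer weights. It is NP-hard to distinguish the instances in which some law $u(v)=K(v)x(v)$ achieves $\gamma<1/c$ from those in which no such law achieves $\gamma<1$.

*Proof.* We reduce from the following NP-complete problem [23, LO4]: given triples of distinct Boolean variables, decide whether some assignment makes exactly one variable true in each triple.

We first write a sequence of instructions with inputs $s_0,s_1$. Line $i\ge2$ forms a sum $\sigma_i=\sum_{j<i}c_{ij}s_j$, with $c_{ij}\in\{0,\pm1\}$. It is either a *gain line*, which sets $s_i=K_i\sigma_i$ with a free gain $K_i$, or a *check line*, which sets $s_i=0$.

For each Boolean variable, use four gain lines, with their own gains $\alpha,\alpha',\kappa,\lambda$, to compute

$$
p=\alpha s_0,\qquad p'=\alpha's_1,\qquad f=\kappa(s_0+s_1),\qquad f'=\lambda(p+s_1).
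$$

Add two check lines with sums

$$
\begin{aligned}
f-p-p'&=(\kappa-\alpha)s_0+(\kappa-\alpha')s_1,\\
f'-p-p'&=\alpha(\lambda-1)s_0+(\lambda-\alpha')s_1.
\end{aligned}\tag{16}
$$

For each triple, add a check line that sums its three signals $p$ and subtracts $s_0$.

Let $N$ be the index of the last line. Define the system at $(i,j)\in\{0,\dots,N\}^2$ as follows.

- If $j>i$, then $x^+=0$.
- If $j<i$, then $x_1^+=x_1$ and $x_2^+=\beta x_2+c_{ij}x_1$. Here $c_{10}=0$; also $\beta=0$ if $j=0$ and $i\ge2$, and $\beta=1$ otherwise.
- If $j=i$, then $x_2^+=0$. Moreover, $x_1^+=x_2$ for $i=0,1$, $x_1^+=u$ on gain lines, and $x_1^+=0$ on check lines.

Put $s_0=x_2(0,0)$ and $s_1=x_2(1,0)$. Then $x_1(i,j)=s_j$ for $i>j$, and $x(i,i)=(0,\sigma_i)^T$ for $i\ge2$. Thus the memoryless laws realize exactly the choices of the gains $K_i$.

Take $R_1=R_2=\rho:=65c^2$. Take $\Gamma=I$, except that $\Gamma_2(i,i)=10^4\rho$ on check lines.

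Suppose that a valid assignment exists. Set the four gains of each variable equal to its truth value. All check sums then vanish. Every state entry is an initial condition, or a signed sum of at most four signals whose coefficients in $s_0,s_1$ lie in $\{0,1\}$. Its square is therefore at most $32E(\mathcal N)/\rho$. Hence $\gamma^2\le64/\rho<c^{-2}$.

Conversely, suppose that some law achieves $\gamma<1$. Every coefficient of $s_0$ or $s_1$ in a check sum then has modulus below $0.01$. By (16),

$$
|\lambda-\alpha|<0.03,\qquad |\alpha|\,|\lambda-1|<0.01 .
$$

So either $|\alpha|<0.1$ or $|\alpha-1|<0.13$. Round each $\alpha$ to $0$ or $1$ accordingly. In each triple, the rounded sum differs from $1$ by less than $3(0.13)+0.01<1$, and therefore equals $1$. This is a valid assignment. ∎

## V. Conclusions

The FRS of LTV Roesser systems has an exact LMI characterization that is larger than the sufficient condition of [1] by only a logarithmic factor. For square regions and fixed state dimension, this size is optimal among semialgebraic tests on trees of degree at most three with at most one site per node. Semialgebraic tests that couple only neighbouring sites need cubic size even to have bounded conservatism.

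The same dissection gives an exact worst-case test for ILC laws with given gains, and an exact design condition for linear causal feedback with memory. Memoryless linear design is NP-hard. Whether the logarithm can be removed by LMIs that are not arranged on a tree of bounded degree remains open.
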